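# Low-Rank Tensor Value Approximation in Finite-Horizon MDPs: Convergence Without Bounded Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider block-coordinate minimization of the Bellman error of a finite-horizon Markov decision process (MDP) over PARAFAC tensors of fixed rank. Rozada, Orejuela and Marques state that, under two assumptions, the factors stay bounded and their limit points are stationary. We show that this fails on an open set of rewards, where every minimizing sequence of factors diverges. We then prove a convergence theorem that needs neither the assumptions nor boundedness. After two vanishing terms are added to the block updates, the value tensors converge at a polynomial rate for every MDP, policy, rank and initialization. The gradient of the original loss vanishes at an explicit rate, even when the factors diverge. For almost every reward, the first added term, a vanishing ridge, already ensures convergence. The result extends to policy iteration, where both the value tensors and the policies converge.

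## I. Introduction

The value functions (VFs) of a finite-horizon MDP depend on the state, the action and the time step. When states and actions have many coordinates, the table of VFs is too large to store. Rozada, Orejuela and Marques [1] replace it by a rank-$K$ PARAFAC tensor. They minimize the Bellman error over the factors by block-coordinate descent (BCD), also called alternating least squares (ALS), or by block-coordinate gradient descent (BCGD).

Their main theorem [1, Th. 1] assumes that every design matrix met by BCD has full column rank and that a stationary point exists. It concludes that the loss is monotone, the factors are bounded, and every limit point is stationary. It gives no rate and does not assert that the VFs converge.

Boundedness is the difficult point. The tensors of rank at most $K$ need not form a closed set, so a best approximation may not exist [2]. Approaching the infimum then requires large rank-one terms that nearly cancel [3]. In that situation the factors have no limit points, and one has to study the tensor they represent.

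**Contribution.** We prove convergence of the value tensors whether or not the factors stay bounded. The rank and the size of the block subproblems are those of [1], and stationarity is measured by the same loss. Our results are:

1. The three conclusions of [1, Ths. 1 and 2] cannot hold together in general, for any algorithm (Proposition 1).
2. With a vanishing ridge and a vanishing *friction* term, BCD and BCGD need no assumptions. The value tensors converge, the gradient tends to zero, and both rates are polynomial in the number of sweeps (Theorem 1). One extra test also excludes strict saddles (Corollary 1).
3. For almost every reward, ridge-regularized ALS converges without friction (Theorem 2).
4. Low-rank policy iteration with a softened greedy step converges, however small the softening (Theorem 3).

**Prior work I: Convergence of PARAFAC algorithms.** The closest results are those of Xu and Yin [4] and Attouch et al. [5]. Under the Kurdyka–Łojasiewicz property, proximal block methods either converge or diverge in norm. These results give no convergence of the tensors in the second case. The analyses of ALS in [6], [7] also concern limit points of the factors. Rank one is settled in [8]. A fixed ridge restores boundedness but changes the stationary points [9]. Other guarantees are local [10], or assume an exactly low-rank target and use a larger rank [11], [12]. We know of no earlier method for which, at every order and rank, the tensors converge and the unregularized gradient vanishes. This includes horizon one, which is ordinary least-squares PARAFAC approximation.

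**Prior work II: Friction, tame geometry and policy iteration.** Penalizing the unsquared length of a step is standard for rate-independent systems [13], and is called dry friction in optimization [14]. Measuring steps in a model's output appears in [15]. Our Lemma 3 starts from the length arguments of Yomdin [16] and D'Acunto and Kurdyka [17], and Lemma 2 adapts the theory of asymptotic critical values [18]. The nearest precedent for following a moving set is the finite-length theorem for tame sweeping processes [19]. Here the set is unbounded in the limit, and it is followed by inexact descent rather than by projection.

Approximate policy iteration can oscillate [20]. Perkins and Precup [21] obtain convergence with linear features and sufficiently strong smoothing. We minimize a smoothed Bellman residual, in the manner of [22], [23], using the smoothing of [24].

**Outline.** Section II fixes notation. Section III treats policy evaluation, and Section IV policy iteration. Section V concludes. The proofs are in the appendices.

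## II. Preliminaries

Vectors and tensors carry the Euclidean norm, and linear maps the operator norm. Factor matrices $\mathbf Q_d\in\mathbb R^{N_d\times K}$, $d=1,\dots,D$, are stacked into one vector $\theta$. They define the PARAFAC tensor
$$\Phi(\theta)(i_1,\dots,i_D)=\sum_{k=1}^K\prod_{d=1}^D\mathbf Q_d(i_d,k).$$
We regard it as an element of $\mathbb R^N$, where $N=\prod_dN_d$. The map $\Phi$ has degree $D$ and is linear in each factor. We also write
$$\langle\theta\rangle=\sqrt{1+\|\theta\|^2},\qquad \psi(\theta)=\theta/\langle\theta\rangle,\qquad Z(\theta)=(\Phi(\theta),\psi(\theta)).$$
The map $\psi$ is a diffeomorphism onto the open unit ball. The Jacobian of $Z$ is $\mathrm DZ$. Positive constants $C,c,\gamma$ may change between occurrences. They may depend on the problem, the algorithm's fixed parameters and the initialization, but never on the iteration.

**Finite-horizon MDPs.** The MDP has finite state and action spaces $\mathcal S,\mathcal A$, transition law $P$, horizon $H$, and rewards $R_h(s,a)$ collected in $r\in\mathbb R^N$. Each state coordinate, each action coordinate and time is a tensor mode, so $D\ge3$. We write $J(\pi)$ for the expected return of a policy $\pi$ from a fixed initial law, and $J^\star$ for its maximum. For a deterministic policy, define
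$$(BX)(s,a,h)=X(s,a,h)-\sum_{s'}P(s'|s,a)\,X(s',\pi_{h+1}(s'),h+1),$$
with $X=0$ at time $H+1$. The Bellman equations read $BX=r$. Since $I-B$ is nilpotent, $B$ is invertible.

## III. Policy evaluation via low-rank tensors

### A. Problem formulation

The problem of [1] is to minimize
$$L(\theta)=\ell(\Phi(\theta)),\qquad \ell(X)=\tfrac1H\|r-BX\|^2. \tag{1}$$
The sublevel sets of $\ell$ are bounded. Those of $L$ can be unbounded even after the factor norms are equalized, which is the step that fails in the proof of [1, Th. 1]. The following consequence of the degeneracy described in [2], [3] is proved in Appendix A.

**Proposition 1.** *Let $H=1$, $\mathcal S=\{1,2\}^2$, $\mathcal A=\{1,2\}$ and $K=2$. For every reward in a nonempty open set, there is a nonempty open set of initializations from which no sequence with non-increasing loss has a stationary limit point. Both assumptions of [1, Th. 1] hold along BCD from these initializations.*

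Boundedness of the factors is therefore the conclusion we give up.

### B. Block-coordinate methods with friction

Fix an irrational number $b\in(0,1/D)$. Round $m=1,2,\dots$ uses the parameters
$$\mu_m=m^{-1/2},\qquad \lambda_m=\mu_m^{\,b},$$
and the objective
$$G_m(\theta)=L(\theta)+\lambda_m\|\theta\|^2+\mu_m\sqrt{\|Z(\theta)-Z(\theta^{(m-1)})\|^2+\mu_m^6}. \tag{2}$$
The ridge makes each round well posed. The last term is the friction. It charges for the distance traveled by the tensor, and it vanishes fast enough to leave no bias in the gradient.

> **Algorithm 1: Block-coordinate policy evaluation with friction**
>
> **Require:** any initial factors $\theta^{(0)}$.
>
> For $m=1,2,\dots$:
> 1. Set $\theta\gets\theta^{(m-1)}$.
> 2. While $\|\nabla G_m(\theta)\|>\lambda_m\mu_m$, perform a *sweep*: update $\mathbf Q_1,\dots,\mathbf Q_D$ in turn.
> 3. Set $\theta^{(m)}\gets\theta$ and $X^{(m)}\gets\Phi(\theta)$.

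Either of the following updates may be used.

*BCD update.* At the current point $\theta$, put
$$\omega=\frac{\mu_m}{2\sqrt{\|Z(\theta)-Z(\theta^{(m-1)})\|^2+\mu_m^6}},\qquad p(\theta)=\|\psi(\theta)-\psi(\theta^{(m-1)})\|^2.$$
Among the points $\theta'$ that differ from $\theta$ only in block $d$, minimize
$$L(\theta')+\lambda_m\|\theta'\|^2+\omega\Big(\|\Phi(\theta')-X^{(m-1)}\|^2+\nabla p(\theta)^{\top}(\theta'-\theta)+13\|\theta'-\theta\|^2\Big). \tag{3}$$
This is a strictly convex quadratic. As in [1], it requires one linear system with $N_dK$ unknowns.

*BCGD update.* Let $g$ be the gradient of $G_m$ in block $d$. Subtract $\alpha g$ from that block, where $\alpha$ is the largest of $\frac12,\frac14,\dots$ that lowers $G_m$ by at least $\alpha\|g\|^2/2$.

Our main result is proved in Appendix B.

**Theorem 1.** *For every finite-horizon MDP, policy, rank $K$ and initialization, Algorithm 1 with either update satisfies the following for some $C,\gamma>0$ and all $m\ge1$.*

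1. *The values $E_m=L(\theta^{(m)})+\lambda_m\|\theta^{(m)}\|^2$ are non-increasing, and $\lambda_m\|\theta^{(m)}\|^2\le Cm^{-\gamma}$.*
2. *The value tensors converge to a tensor $X^\infty$, and*
$$\|X^{(m)}-X^\infty\|\le\sum_{j>m}\|X^{(j)}-X^{(j-1)}\|\le Cm^{-\gamma}.$$
3. *The gradient of the original loss (1) satisfies*
$$\|\nabla L(\theta^{(m)})\|\le Cm^{-b/4},\qquad \langle\theta^{(m)}\rangle\,\|\nabla L(\theta^{(m)})\|\le Cm^{-\gamma}.$$
4. *Either $\theta^{(m)}$ converges to a stationary point of $L$, or $\|\theta^{(m)}\|\to\infty$ and $\theta^{(m)}/\|\theta^{(m)}\|$ converges.*
5. *The first $m$ rounds use at most $Cm^{11/2}$ sweeps.*

Thus, after $T$ sweeps, the last completed round has gradient $O(T^{-b/22})$ and lies within $O(T^{-2\gamma/11})$ of the limiting value tensor. Item 4 contains the alternative known for proximal block methods [4], [5]. Items 2 and 3 hold on both sides of that alternative. The second bound in item 3 is the criticality condition at infinity of [18]: the gradient decays faster than the factors grow.

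### C. Leveraging additional descent steps

Items 1–4 use only two properties of a round:
$$G_m(\theta^{(m)})\le G_m(\theta^{(m-1)}),\qquad \|\nabla G_m(\theta^{(m)})\|\le\lambda_m\mu_m. \tag{4}$$
Other steps that lower $G_m$ can therefore be inserted. Appendix C proves two consequences.

**Corollary 1.** *Theorem 1 remains valid under either or both of the following changes.*

*(a) Let $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$ be finite sets of factors, and start round $m$ at a minimizer of $G_m$ over $\mathcal P_m\cup\{\theta^{(m-1)}\}$. Then $\ell(X^\infty)\le L(\theta)$ for every $\theta\in\bigcup_m\mathcal P_m$.*

*(b) Before ending a round, take a unit eigenvector $v$ for the smallest eigenvalue of $\nabla^2L(\theta)$. If one of $\theta\pm\sqrt{\mu_m}\,v$ lowers $G_m$ by at least $\mu_m^9$, move there and return to step 2. Then $\nabla^2L(\theta^{(m)})\succeq-Cm^{-b/4}I$.*

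In (a), $\mathcal P_m$ may contain the first $m$ iterates of the unmodified method of [1]. The limiting loss is then no larger than any loss that method attains.

### D. Removing the friction

Consider ordinary ridge-regularized ALS. In round $m$, cyclically minimize $L(\theta)+2^{-m}\|\theta\|^2$ over each block, starting from $\theta^{(m-1)}$. End the round when the gradient of this function has norm at most $2^{-m}$. Appendix D proves the following.

**Theorem 2.** *For this method, the last round completed within $T$ sweeps has $\|\nabla L\|=O(T^{-1/(4D+2)})$. Moreover, for every $P$, $\pi$ and $K$, there is a Lebesgue-null set of rewards $r\in\mathbb R^N$ outside which $\Phi(\theta^{(m)})$ converges from every initialization.*

Structured rewards, such as sparse or time-independent ones, may lie in the exceptional set. Theorem 1 covers them.

## IV. From policy evaluation to convergent policy iteration

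The policy guarantee [1, Th. 3] concerns one improvement step. We now obtain convergence of the whole iteration. For $\tau>0$ and $x\in\mathbb R^{\mathcal A}$, let
$$v_\tau(x)=\max_{q}\Big\{q^\top x+\tfrac\tau2(1-\|q\|^2)\Big\},$$
where $q$ ranges over probability vectors. The maximizer $q_\tau(x)$ is the projection of $x/\tau$ onto the simplex. It is exactly greedy whenever the best action leads by at least $\tau$.

A tensor $X$ defines the policy $\pi^X_h(\cdot|s)=q_\tau(X(s,\cdot,h))$ and the residual
$$\delta^X(s,a,h)=R_h(s,a)+\sum_{s'}P(s'|s,a)\,v_\tau(X(s',\cdot,h+1))-X(s,a,h),$$
where the sum is omitted at $h=H$. Put $\ell_\tau(X)=\|\delta^X\|^2/H$.

Since $\nabla v_\tau=q_\tau$, the gradient of $\ell_\tau$ at $X$ equals that of the evaluation loss for the frozen policy $\pi^X$, with its quadratic bonus included. Each BCGD update of $\ell_\tau\circ\Phi$ thus consists of policy improvement followed by one evaluation step. Appendix E proves the following.

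**Theorem 3.** *For every MDP, rank, initialization and $\tau>0$, Algorithm 1 with BCGD updates and $L=\ell_\tau\circ\Phi$ satisfies all of Theorem 1. The policies $\pi^{X^{(m)}}$ converge to $\pi^{X^\infty}$ at rate $O(m^{-\gamma})$. For every $m$, including $m=\infty$,*
$$J^\star-J(\pi^{X^{(m)}})\le H\sqrt{2\,\ell_\tau(X^{(m)})}+\tau H/2. \tag{5}$$

Replacing $\ell_\tau(X^{(m)})$ by $E_m$ in (5) gives a computable bound that never increases.

## V. Conclusion

Low-rank policy evaluation and policy iteration can be made convergent without any condition on the factors or the design matrices. The price is a modification of the updates, under which the monotone quantity is the loss plus a vanishing penalty. The results use a known model and establish stationarity, not global optimality. The exponent $\gamma$ depends on the problem, and the explicit exponents are worst-case bounds that we have not optimized. We do not know whether Theorem 2 holds for every reward.

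## Appendix A: Proof of Proposition 1

Here $L(\theta)=\|r-\Phi(\theta)\|^2$. A nonempty open set of real $2\times2\times2$ tensors has no best approximation of rank at most two [2, Sec. 8]. Take $r$ in this set, so that $\inf L$ is not attained.

A polynomial has finitely many critical values. Those of $L$ are attained values, so they exceed $\inf L$. The least loss over tensors of rank at most one is also attained, and hence also exceeds $\inf L$. Let $c_1$ be the smallest of all these numbers, and initialize in the nonempty open set $\{L<c_1\}$. Any limit point of a sequence with non-increasing loss has $L<c_1$, so it is not stationary.

A stationary point exists, namely $\theta=0$. Up to sign and permutations, the design matrix of block $d$ is a Kronecker product of an identity with the Khatri–Rao product of the other factors. If it is rank deficient, the two columns of that Khatri–Rao product are dependent. The current tensor then has rank at most one, which contradicts $L<c_1$. ∎

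## Appendix B: Proof of Theorem 1

Except when treating update (3), we use only the following properties of $\ell$. It is nonnegative, semialgebraic and continuously differentiable, its sublevel sets are bounded, and
$$\|\nabla\ell(X)-\nabla\ell(Y)\|\le C(1+\|X\|+\|Y\|)\,\|X-Y\|. \tag{6}$$

The proof shows that the nearly critical values of the penalized loss lie in finitely many thin bands. The iterates eventually stay in one band, and their height within it bounds the distance they can still travel.

*Tools.* A set or map is *definable* if it is first-order definable in the ordered real field with the power functions $x\mapsto x^a$, $x>0$, $a\in\mathbb R$. Omitting the powers gives the semialgebraic sets. The following facts hold within each of these two classes [25], [26].

- **(T1)** A definable family of nonempty sets has a definable selection.
- **(T2)** Finitely many definable sets and maps admit a compatible finite cylindrical cell decomposition, with the maps $C^2$ on each cell. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^2$ and monotone.
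- **(T3)** As $t\downarrow0$, a definable function is eventually zero or is asymptotic to $a_0t^a$ with $a_0\ne0$. If the function is semialgebraic, $a$ is rational.

We use three consequences. First, a curve from a fixed definable family whose norm is at most $A$ has total length at most $CA$ on its smooth pieces. Second, a definable function that tends to zero is $O(t^\gamma)$, and one that is integrable at zero is $O(t^{\gamma-1})$. Third, a bounded definable $f$ has an integrable derivative near zero, and
$$|f'(t)|\le C/t,\qquad |f''(t)|\le C/t^2. \tag{7}$$
The second inequality follows by applying the first to $tf'(t)$.

**Step 1: Descent and the cost of a round.** Put $F(\lambda,\theta)=L(\theta)+\lambda\|\theta\|^2$ and $E=E_0=F(1,\theta^{(0)})$. Let $d_m=\|Z(\theta^{(m)})-Z(\theta^{(m-1)})\|$. The friction is smallest at $\theta^{(m-1)}$, where it equals $\mu_m^4$. Hence (4) gives
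$$E_m\le F(\lambda_m,\theta^{(m-1)})\le E_{m-1},\qquad E_m+\mu_md_m\le F(\lambda_m,\theta^{(m-1)})+\mu_m^4. \tag{8}$$

**Lemma 1.** *Round $m$ ends after at most $Cm^{9/2}$ sweeps and satisfies (4).*

*Proof.* We argue by induction on $m$ and omit this index. By (8), the round starts with $G\le E+1$. Any point with $G\le E+1$ has norm at most $\rho=\sqrt{(E+1)/\lambda}$. Since $\mu\le\lambda^D$, we have $(\rho+1)^D\le C\mu^{-1/2}$.

On the ball of radius $\rho+1$, the map $Z$ and its first two derivatives are $O(\mu^{-1/2})$. As a function of $Z$, the friction has gradient at most $\mu$ and Hessian at most $\mu^{-2}$. Together with (6), this shows that $\nabla G$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz on the ball, where $\Lambda=C\mu^{-3}\ge2$.

We claim that an update with block gradient $g$ and displacement $u$ lowers $G$ by at least
$$\max\{\|g\|^2/(4\Lambda),\ \lambda\|u\|^2\}. \tag{9}$$

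For BCGD, every $\alpha\le1/\Lambda$ stays in the ball and passes the test. So $1/(2\Lambda)\le\alpha\le1/2$, which gives (9).

For BCD, we have $\|\mathrm D\psi\|\le1$ and
$$\mathrm D^2\psi[u,u]=-\frac{2(\theta^\top u)u+\|u\|^2\theta}{\langle\theta\rangle^3}+\frac{3(\theta^\top u)^2\theta}{\langle\theta\rangle^5}.$$
This vector has norm at most $6\|u\|^2$, so $\nabla^2p\preceq26I$. By concavity of the square root, (3) plus a constant majorizes $G$ and has the same value and gradient at $\theta$. Its block Hessian lies between $2\lambda I$ and $\Lambda I$, after enlarging $C$, because $\omega\le\mu^{-2}/2$. Minimizing it gives (9).

Suppose a sweep starting at $\theta$ lowers $G$ by $\Delta$. By (9), every point of the sweep lies within $\sqrt{\Delta/\lambda}$ of $\theta$. Each block of $\nabla G(\theta)$ therefore has norm at most $2\sqrt{\Lambda\Delta}+\Lambda\sqrt{\Delta/\lambda}$. Since $\|\nabla G(\theta)\|>\lambda\mu$ and $3b\le1$,
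$$\Delta\ge c\lambda^3\mu^2/\Lambda^2\ge c\mu^9.$$
As $G\ge0$, there are at most $C\mu^{-9}$ sweeps. ∎

This proves item 5 and the monotonicity in item 1.

**Step 2: Nearly critical points.** For $\lambda\in(0,1]$ and $\mu\in[0,1]$, define
$$S(\lambda,\mu)=\big\{\theta:\ F(\lambda,\theta)\le E,\ \ \|\nabla_\theta F(\lambda,\theta)+\mathrm DZ(\theta)^\top w\|\le\lambda\mu\ \text{ for some }\|w\|\le\mu\big\}.$$
These sets form a semialgebraic family and increase with $\mu$. They are compact, and they contain the minimizers of $F(\lambda,\cdot)$. By (4), $\theta^{(m)}\in S(\lambda_m,\mu_m)$.

Both $Z(\theta)$ and $\sqrt\lambda\,\theta$ are uniformly bounded on these sets. For $\theta\in S(\lambda,\mu)$ and any vector $u$,
$$|\nabla_\theta F(\lambda,\theta)^\top u|\le\mu\big(\|\mathrm DZ(\theta)u\|+\lambda\|u\|\big). \tag{10}$$

**Lemma 2.** *For every definable curve $\theta(\lambda)\in S(\lambda,1)$, the function $\|(Z\circ\theta)'\|+\lambda\|\theta'\|$ is integrable at zero. Moreover, $\lambda\|\theta\|^2\le C\lambda^\gamma$ for all $\theta\in S(\lambda,1)$.*

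*Proof.* The bounded curves $Z\circ\theta$ and $\sqrt\lambda\,\theta$ have integrable derivatives. Also,
$$\lambda\theta'=\sqrt\lambda\,(\sqrt\lambda\,\theta)'-\theta/2,\qquad \|\theta\|\le C\lambda^{-1/2}.$$
This proves the first claim.

For the second, use (T1) to choose $\theta(\lambda)$ of largest norm in $S(\lambda,1)$. For small $\lambda$,
$$\|\theta(\lambda)\|^2=\frac{d}{d\lambda}F(\lambda,\theta(\lambda))-\nabla_\theta F^\top\theta'(\lambda).$$
The first term is the derivative of a bounded definable function. The second is integrable by (10) and the first claim. Thus $\|\theta(\lambda)\|^2$ is integrable, and so it is $O(\lambda^{\gamma-1})$. ∎

Lemma 2 completes item 1. At $\theta=\theta^{(m)}$, membership in $S(\lambda_m,\mu_m)$ gives
$$\|\nabla L(\theta)\|\le2\lambda_m\|\theta\|+C\mu_m\langle\theta\rangle^{D-1}.$$
Since $\langle\theta\rangle\le C\lambda_m^{-1/2}$ and $\mu_m\le\lambda_m^D$, this is at most $C\sqrt{\lambda_m}=Cm^{-b/4}$. Multiplying the display by $\langle\theta\rangle$ and using Lemma 2 gives the other bound in item 3.

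**Step 3: Nearly critical values form thin bands.** Let $W(\lambda,\mu)=F(\lambda,S(\lambda,\mu))$. This set is a union of boundedly many compact intervals. Its Lebesgue measure $|W(\lambda,\mu)|$ is therefore a semialgebraic function.

**Lemma 3.** *$|W(\mu^b,\mu)|=o(\mu)$ as $\mu\downarrow0$.*

*Proof.* For $y\in W(\lambda,1)$, let $\sigma(\lambda,y)$ be the least $\mu$ with $y\in W(\lambda,\mu)$. It exists by compactness. Choose semialgebraically a point $\theta(\lambda,y)\in S(\lambda,\sigma(\lambda,y))$ with $F(\lambda,\theta(\lambda,y))=y$.

Fix $\lambda$ and differentiate this identity in $y$. By (10), outside finitely many points,
$$1\le\sigma(\lambda,y)\big(\|\partial_y(Z\circ\theta)\|+\|\partial_y(\lambda\theta)\|\big).$$
The curves $Z\circ\theta$ and $\lambda\theta$ are uniformly bounded, so their lengths are bounded independently of $\lambda$. Tonelli's theorem now yields
$$\int_0^1\frac{|W(\lambda,\mu)|}{\mu^2}\,d\mu\le\int_{W(\lambda,1)}\frac{dy}{\sigma(\lambda,y)}\le C\qquad\text{for all }\lambda\in(0,1]. \tag{11}$$

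Suppose the lemma is false, and put $\kappa=1/b$. For some $c>0$, the semialgebraic set
$$U=\{(\lambda,\mu)\in(0,1)^2:\ |W(\lambda,\mu)|\ge c\mu\}$$
then contains points $(\lambda,\lambda^\kappa)$ with $\lambda$ arbitrarily small.

By (T2), for small $\lambda$ there are semialgebraic functions $0=\xi_0<\xi_1<\dots<\xi_n=1$ such that each region $\xi_j(\lambda)<\mu<\xi_{j+1}(\lambda)$ is contained in $U$ or disjoint from it. By (T3), the leading exponents of $\xi_1,\dots,\xi_n$ are rational. Since $\kappa$ is irrational, some interval $[\kappa-\eta,\kappa+\eta]$ with $\eta>0$ contains none of them.

For small $\lambda$, the whole range $\lambda^{\kappa+\eta}\le\mu\le\lambda^{\kappa-\eta}$ therefore lies in one fixed region. That region meets $U$, so it is contained in $U$. The left side of (11) is then at least $2c\eta\log(1/\lambda)$, which is unbounded. This is a contradiction. ∎

Write $S_\mu=S(\mu^b,\mu)$. For small $\mu$, the set $W(\mu^b,\mu)$ consists of a fixed number of intervals with definable $C^2$ endpoints. Group consecutive intervals whenever the gap between them is $o(\mu)$. By Lemma 3 and (T3), each group has diameter $O(\mu^{1+\gamma})$, and each remaining gap is at least a constant times $\mu$.

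We thus obtain bounded definable $C^2$ functions $V_1<\dots<V_n$, the left endpoints of the groups, and a constant $c_0>0$ such that
$$W(\mu^b,\mu)\subseteq\bigcup_i\,[V_i(\mu),\,V_i(\mu)+C\mu^{1+\gamma}],\qquad V_{i+1}(\mu)-V_i(\mu)\ge c_0\mu. \tag{12}$$
Define the normalized height above band $i$ by
$$e_i(\mu,\theta)=\frac{F(\mu^b,\theta)-V_i(\mu)}{\mu}.$$
For small $\mu$, the nonempty compact sets $S_{i,\mu}=\{\theta\in S_\mu:0\le e_i(\mu,\theta)\le c_0/2\}$ partition $S_\mu$. On $S_{i,\mu}$ we have $e_i\le C\mu^\gamma$.

**Step 4: Changing the parameters barely changes the height.**

**Lemma 4.** *For small $\mu$ and all $\theta\in S_{i,\mu}$, we have $|\partial_\mu e_i(\mu,\theta)|\le C\mu^{\gamma-1}$.*

*Proof.* Choose definably a maximizer $\theta(\mu)\in S_{i,\mu}$ of $|\partial_\mu e_i|$. Along this curve,
$$\partial_\mu e_i=\frac{d}{d\mu}e_i(\mu,\theta(\mu))-\frac{\nabla_\theta F^\top\theta'(\mu)}{\mu}.$$
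The first term is the derivative of a bounded definable function. By (10), the second is at most $\|(Z\circ\theta)'\|+\mu^b\|\theta'\|$ in absolute value. This is integrable by Lemma 2 and the substitution $\lambda=\mu^b$. Hence the maximum is integrable at zero, and (T3) gives the claim. ∎

**Step 5: Summing the steps.** Fix one $\gamma\in(0,1]$ for which (12) and Lemma 4 hold. Take $m$ large, and let $i$ be the index with $\theta^{(m-1)}\in S_{i,\mu_{m-1}}$.

For $\mu\in[\mu_m,\mu_{m-1}]$, we have $\mu^b\|\theta^{(m-1)}\|^2\le E$. So $\mu\mapsto F(\mu^b,\theta^{(m-1)})$ is bounded by $E$ there and satisfies (7) with a constant independent of $m$. The function $V_i$ also satisfies (7). Consequently,
$$|\partial_\mu^2e_i(\mu,\theta^{(m-1)})|\le C\mu^{-3}.$$
Since $\mu_{m-1}-\mu_m\le C\mu_m^3$, Taylor's theorem and Lemma 4 give
$$e_i(\mu_m,\theta^{(m-1)})\le e_i(\mu_{m-1},\theta^{(m-1)})+C\mu_m^{2+\gamma}+C\mu_m^3.$$
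Subtract $V_i(\mu_m)$ from both sides of the last inequality in (8) and divide by $\mu_m$. Combining the result with the preceding bound yields
$$e_i(\mu_m,\theta^{(m)})+d_m\le e_i(\mu_{m-1},\theta^{(m-1)})+Cm^{-1-\gamma/2}. \tag{13}$$

The right side tends to zero. If $\theta^{(m)}$ belonged to a higher band, (12) would make the left side at least $c_0$. So the band index is eventually non-increasing, and hence eventually constant.

From then on, (13) telescopes. As $0\le e_i\le C\mu^\gamma$ along the iterates,
$$\sum_{j>m}d_j\le C\mu_m^\gamma+C\sum_{j>m}j^{-1-\gamma/2}\le Cm^{-\gamma/2}.$$
Enlarging $C$ covers the finitely many earlier rounds. Thus $Z(\theta^{(m)})$ converges, and its first component gives item 2.

Its second component converges to some $\psi^\infty$ in the closed unit ball. If $\|\psi^\infty\|<1$, the factors converge, and their limit is stationary by item 3. Otherwise $\|\theta^{(m)}\|\to\infty$ and $\theta^{(m)}/\|\theta^{(m)}\|\to\psi^\infty$. This proves item 4. ∎

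## Appendix C: Proof of Corollary 1

Both changes preserve (4). Every sweep and every move in (b) lowers $G_m$ by at least $c\mu_m^9$, so the count in Lemma 1 also remains valid.

(a) Fix $\theta\in\bigcup_m\mathcal P_m$. For large $m$, we have $L(\theta^{(m)})\le G_m(\theta^{(m)})\le G_m(\theta)$. Since $Z(\theta^{(m-1)})$ is bounded, $G_m(\theta)\to L(\theta)$.

(b) Omit the index $m$ and put $t=\sqrt\mu$. At the end of the round,
$$G(\theta+tv)+G(\theta-tv)-2G(\theta)>-2\mu^9.$$
The polynomial $L$ has degree at most $2D$, and the friction is $\mu$-Lipschitz in $Z$. The left side is therefore at most
$$t^2\big(v^\top\nabla^2L(\theta)v+2\lambda\big)+Ct^4\langle\theta\rangle^{2D-4}+C\mu t\langle\theta\rangle^{D-1}.$$
Divide by $t^2$ and use $\langle\theta\rangle\le C\lambda^{-1/2}$ and $\mu\le\lambda^D$. This gives $v^\top\nabla^2L(\theta)v\ge-C\sqrt\lambda$. ∎

## Appendix D: Proof of Theorem 2

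**Step 1: The gradient.** The penalized loss is non-increasing, so $\|\theta\|\le C\lambda^{-1/2}$ during the round with ridge $\lambda$. The argument of Lemma 1 applies with $\Lambda=C\lambda^{-(D-1)}$ and tolerance $\lambda$. It bounds the round by $C\lambda^{-(2D+1)}$ sweeps. At its end, $\|\nabla L\|\le\lambda+2\lambda\|\theta\|\le C\sqrt\lambda$. Summing the geometric series of round lengths proves the rate.

**Step 2: Possible limits.** We now display the dependence on $r$. Fix a positive integer $E$, and put
$$S_r(\lambda)=\{\theta:F_r(\lambda,\theta)\le E,\ \|\nabla_\theta F_r(\lambda,\theta)\|\le\lambda\},$$
$$\mathcal X(r)=\Big\{X:\lim_{\lambda\downarrow0}\operatorname{dist}\big(X,\Phi(S_r(\lambda))\big)=0\Big\}.$$
Since $S_r(\lambda)\subseteq S(\lambda,1)$, Lemma 2 shows that $\lambda\|\theta\|^2\to0$ uniformly on $S_r(\lambda)$, for each fixed $r$.

Consider a run whose initial penalized loss is at most $E$. Its tensors are bounded. Each of their limit points belongs to $\mathcal X(r)$, because the distance above is semialgebraic in $\lambda$ and so has a limit. All these limit points have the same loss, namely the limit of the penalized losses. It suffices to show that $\ell_r$ is injective on $\mathcal X(r)$ for almost every $r$, and then to take the union of the exceptional sets over $E$.

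**Step 3: Injectivity.** The set of rewards for which injectivity fails is semialgebraic. Suppose it has positive measure, so that it has interior. By (T1), choose distinct $X_1(r),X_2(r)\in\mathcal X(r)$ of equal loss. Also choose $\theta_i(r,\lambda)\in S_r(\lambda)$ whose tensor is nearest to $X_i(r)$.

Apply (T2) with $\lambda$ as the last coordinate, and take the cell just above $\lambda=0$ over an open cell of rewards. This gives a ball $U$ and a number $\lambda_0>0$ such that $X_i$ is continuous on $U$ and $\theta_i$ is $C^1$ on $U\times(0,\lambda_0)$.

Let $r_t=r_0+tu$, $0\le t\le1$, be a segment in $U$. The curve $t\mapsto\theta_i(r_t,\lambda)$ has length $O(\lambda^{-1/2})$, and $\|\nabla_\theta F\|\le\lambda$ along it. By the chain rule,
$$\Big[F_{r_t}(\lambda,\theta_i(r_t,\lambda))\Big]_{t=0}^{1}=\frac2H\int_0^1u^\top\big(r_t-B\Phi(\theta_i(r_t,\lambda))\big)\,dt+O(\sqrt\lambda).$$
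Let $\lambda\downarrow0$, using dominated convergence. The limits of the left side agree for $i=1,2$, because the losses agree. Hence
$$\int_0^1u^\top B\big(X_1(r_t)-X_2(r_t)\big)\,dt=0$$
for every such segment. Shrinking the segments gives $B(X_1-X_2)=0$ on $U$. Since $B$ is invertible, this contradicts $X_1\ne X_2$. ∎

## Appendix E: Proof of Theorem 3

The function $v_\tau$ is semialgebraic, and its gradient $q_\tau$ is bounded and $(1/\tau)$-Lipschitz. So $X\mapsto\delta^X$ is Lipschitz with a Lipschitz Jacobian, and $\ell_\tau$ satisfies (6). Moreover,
$$\max_ax_a\le v_\tau(x)\le\max_ax_a+\tau/2.$$
Backward induction on $h$ then shows that a bound on $\delta^X$ bounds $X$. Thus Appendix B applies with BCGD updates. The policies converge at the stated rate because $q_\tau$ is Lipschitz.

To prove (5), fix $X$ and put $v_h(s)=v_\tau(X(s,\cdot,h))$ and $v_{H+1}=0$. For any policy $\pi$, telescoping gives
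$$J(\pi)-\mathbb E\,v_1(s_1)=\sum_{h=1}^H\mathbb E_\pi\big[\delta^X(s_h,a_h,h)+X(s_h,a_h,h)-v_h(s_h)\big].$$
The difference $X(s,a,h)-v_h(s)$ is never positive. Under $\pi^X$, its conditional mean given $s$ is at least $-\tau/2$.

Let $\nu_h^\star$ and $\nu_h$ be the laws of $(s_h,a_h)$ under an optimal policy and under $\pi^X$. They are probability vectors, so $\|\nu_h^\star-\nu_h\|\le\sqrt2$. Subtracting the two identities and applying Cauchy–Schwarz yields
$$J^\star-J(\pi^X)\le\sqrt2\sum_{h=1}^H\|\delta^X(\cdot,\cdot,h)\|+\frac{\tau H}2\le H\sqrt{2\ell_\tau(X)}+\frac{\tau H}2.\qquad∎$$

## References

[1] S. Rozada, J. L. Orejuela, and A. G. Marques, "Addressing finite-horizon MDPs via low-rank tensor value approximation," arXiv:2501.10598, 2025.

[2] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

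[3] W. P. Krijnen, T. K. Dijkstra, and A. Stegeman, "On the non-existence of optimal solutions and the occurrence of 'degeneracy' in the CANDECOMP/PARAFAC model," *Psychometrika*, vol. 73, 2008.

[4] Y. Xu and W. Yin, "A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion," *SIAM J. Imaging Sci.*, vol. 6, 2013.

[5] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems," *Math. Oper. Res.*, vol. 35, 2010.

[6] N. Li, S. Kindermann, and C. Navasca, "Some convergence results on the regularized alternating least-squares method for tensor decomposition," *Linear Algebra Appl.*, vol. 438, 2013.

[7] Y. Yang, "On global convergence of alternating least squares for tensor approximation," *Comput. Optim. Appl.*, vol. 84, 2023.

[8] A. Uschmajew, "A new convergence proof for the higher-order power method and generalizations," *Pacific J. Optim.*, vol. 11, 2015.

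[9] A. Uschmajew, "Local convergence of the alternating least squares algorithm for canonical tensor approximation," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[10] N. Hu et al., "Convergence of the alternating least squares algorithm for CP tensor decompositions," arXiv:2505.14037, 2025.

[11] X. Wang, C. Wu, J. D. Lee, T. Ma, and R. Ge, "Beyond lazy training for over-parameterized tensor decomposition," *NeurIPS*, 2020.

[12] D. Arvanitakis, V. Srinivas, and A. Vijayaraghavan, "Guarantees for alternating least squares in overparameterized tensor decompositions," *NeurIPS*, 2025.

[13] A. Mielke and T. Roubíček, *Rate-Independent Systems: Theory and Application*. Springer, 2015.

[14] S. Adly and H. Attouch, "Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping," *SIAM J. Optim.*, vol. 30, 2020.

[15] J. W. Lavington, S. Vaswani, R. Babanezhad, M. Schmidt, and N. Le Roux, "Target-based surrogates for stochastic optimization," *ICML*, 2023.

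[16] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[17] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

[18] K. Kurdyka, P. Orro, and S. Simon, "Semialgebraic Sard theorem for generalized critical values," *J. Differential Geom.*, vol. 56, 2000.

[19] A. Daniilidis and D. Drusvyatskiy, "Sweeping by a tame process," *Ann. Inst. Fourier*, vol. 67, 2017.

[20] D. P. Bertsekas, "Approximate policy iteration: A survey and some new methods," *J. Control Theory Appl.*, vol. 9, 2011.

[21] T. J. Perkins and D. Precup, "A convergent form of approximate policy iteration," *NeurIPS*, 2002.

[22] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[23] B. Dai et al., "SBEED: Convergent reinforcement learning with nonlinear function approximation," *ICML*, 2018.

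[24] K. Lee, S. Choi, and S. Oh, "Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning," *IEEE Robot. Autom. Lett.*, vol. 3, 2018.

[25] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, 1994.

[26] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.
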